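# A Short Proof of an Achievable Rate for the Two-Relay Network with Receiver-Transmitter Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We give a short, self-contained proof of the rate of Tebbi, Mirmohseni, Ahmadian Attari and Aref for the finite-alphabet memoryless two-relay network with noiseless causal feedback from the receiver to the sender. Each relay samples its compressed sequence exactly from the test channel, and this sequence itself indexes the relay's next two codewords. One first-moment count then covers both the sender and the receiver. The proof needs no binning, auxiliary rates, covering lemma, Markov lemma or Fourier-Motzkin elimination.**

*Keywords- relay network; receiver-transmitter feedback; compress-and-forward; sliding-window decoding; Poisson functional representation.*

## I. INTRODUCTION

Both compress-and-forward coding and the study of feedback in relay channels go back to Cover and El Gamal [1]. For one relay with feedback to the sender alone, achievable rates were derived in [2] and [3]. Compress-and-forward was extended to several relays, without feedback, in [4].

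Tebbi, Mirmohseni, Ahmadian Attari and Aref [5] treated two relays with receiver-transmitter feedback. Their sender recovers the relays' compressed sequences from the feedback and then helps to forward them. Their proof uses three partitions per relay, two decoding steps at the sender and four at the receiver. It ends by eliminating eight auxiliary rates from fifteen inequalities.

Explicit binning is known to be avoidable in related problems. Tuncel [6] dispensed with it when broadcasting a source to decoders with different side information. In [7] and [8], relays' compression indices are recovered by the sliding-window method of Carleial [9]. The closest later result we know is that of Wu [10, Theorem 4], whose sender also decodes compression indices. Its constraint at the sender lacks the side-information terms of [5], so it does not directly yield the theorem of [5]. A general coding theorem that applies to block Markov schemes by unfolding the network is given in [11]. Removing the bins from [5] would still leave a compression codebook, a rate and a covering argument for each relay. It would also leave a Markov lemma, needed to show that two separately chosen compressed sequences are jointly typical with the other signals.

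A different approach to compression is the Poisson functional representation of Li and El Gamal [12]. Li and Anantharam [13] applied it to Wyner-Ziv and distributed lossy source coding, and Liu and Li [14] to one-shot acyclic networks, including relay models.

In this paper we prove the full Theorem 1 of [5] by combining the elementary finite case of this sampling rule with sliding-window decoding. We keep the cooperation schedule of [5], and we index codewords by source sequences, as in [15]. These ingredients are known; the contribution is the proof obtained by combining them. In the experiment that we analyze, all sequences of a block, including the compressed ones, have exactly the prescribed i.i.d. law. Their typicality is therefore just the law of large numbers, and the constraints appear directly as exponents of the expected number of wrong candidates.

Section II gives the model and two elementary lemmas. Section III states the results and Section IV proves them, with the counting done in Appendix A. Section V concludes.

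## II. PRELIMINARIES AND DEFINITIONS

All alphabets are finite and logarithms are to base 2. Random variables are written in upper case and their alphabets in calligraphic type. Bold letters are sequences of length $n$, and $p(\mathbf a|\mathbf c)=\prod_{k}p(a_k|c_k)$. We abbreviate
$$V=(V_1,V_2),\qquad X=(X_1,X_2),\qquad \hat Y=(\hat Y_1,\hat Y_2).$$
In particular, $X$ does not include the sender's input $X_0$. For $S\subseteq\{1,2\}$, a subscript $S$ selects the components in $S$, and $S^c=\{1,2\}\setminus S$.

*Definition 1:* The network is a memoryless channel $p(y_0,y_1,y_2|x_0,x_1,x_2)$. The sender transmits $X_0$, the receiver observes $Y_0$, and relay $i\in\{1,2\}$ transmits $X_i$ and observes $Y_i$. In a code, each input of the sender is a function of the message and the earlier values of $Y_0$. Each input of relay $i$ is a function of the earlier values of $Y_i$. The receiver estimates the message from its output sequence. A rate $R$ is *achievable* if, for every $R'<R$, there are codes of each length $m$ with at least $2^{mR'}$ messages whose maximal error probability tends to zero as $m\to\infty$.

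Thus a supremum of achievable rates is achievable. This usual convention is also implicit in the proof in [5].

Given a joint p.m.f. and $\epsilon>0$, a tuple of sequences is *typical* if each of its subtuples $\mathbf u$ satisfies $|-\frac1n\log p(\mathbf u)-H(U)|\le\epsilon$. By the law of large numbers, a tuple drawn i.i.d. from the p.m.f. is typical with probability tending to one. The first lemma is standard [16], and the second is the finite case of the representation in [12].

*Lemma 1:*

(a) If $(\mathbf a,\mathbf c)$ is typical, then $p(\mathbf a|\mathbf c)\le 2^{-n(H(A|C)-2\epsilon)}$.

(b) For any $\mathbf c$, at most $2^{n(H(A|C)+2\epsilon)}$ sequences $\mathbf a$ make $(\mathbf a,\mathbf c)$ typical.

(c) For any fixed $(\mathbf c,\mathbf d)$, a sequence $\mathbf a$ drawn from $p(\mathbf a|\mathbf c)$ makes $(\mathbf a,\mathbf c,\mathbf d)$ typical with probability at most $2^{-n(I(A;D|C)-4\epsilon)}$.

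*Proof:* For a typical pair, $p(\mathbf a|\mathbf c)=p(\mathbf a,\mathbf c)/p(\mathbf c)$ lies between the two values $2^{-n(H(A|C)\pm2\epsilon)}$. This gives (a) and, on summing over $\mathbf a$, (b). For (c), multiply the bound in (a) by the bound in (b) for $(\mathbf c,\mathbf d)$. ∎

*Lemma 2:* Let $q$ be a p.m.f. on a finite set, and give the elements $t$ independent exponential labels $Z(t)$ of mean one. Let $T$ minimize $Z(t)/q(t)$ over the support of $q$. Then $T$ has law $q$, and $\Pr\{Z(T)/q(T)>z\}=e^{-z}$ for $z\ge0$.

*Proof:* The ratios are independent exponentials with rates $q(t)$, so
$$\Pr\{T=t,\ Z(T)/q(T)>z\}=\int_z^\infty q(t)e^{-q(t)u}\,e^{-(1-q(t))u}\,du=q(t)e^{-z}.\qquad ∎$$

## III. MAIN RESULTS

We consider joint p.m.f.s of the form
$$p(v_1)p(v_2)p(x_1|v_1)p(x_2|v_2)p(x_0|v_1,v_2)\,p(y_0,y_1,y_2|x_0,x_1,x_2)\prod_{i=1}^2p(\hat y_i|v_i,x_i,y_i).\tag{1}$$
To shorten the statement of the theorem of [5], put
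$$c_i=I(\hat Y_i;Y_i|V_i,X_i),\qquad \alpha_i=I(\hat Y_i;X_0,Y_0|V_i,X_i),\qquad \beta_i=I(\hat Y_i;Y_0|V_i,X_i),$$
and let $(i,j)$ range over $(1,2)$ and $(2,1)$.

*Theorem 1 ([5, Theorem 1]):* In the network of Definition 1, the rate
$$\sup\,\{I(X_0;Y_0,\hat Y,X|V)+I(V_1,X_1;V_2,X_2)\}\tag{2}$$
is achievable, where the supremum is over the p.m.f.s (1) that satisfy
$$\begin{aligned}c_i<\min\{&I(X_i;X_0,Y_0,V_j,X_j|V_i)+I(V_i;V_j,X_j)+\alpha_i,\\ &I(V_i;Y_0,V_j)+I(X_i;Y_0,V_j,X_j|V_i)+I(V_i;V_j,X_j)+\beta_i\}\end{aligned}\tag{3}$$
for both choices of $(i,j)$, and
$$\begin{aligned}c_1+c_2<\min\Big\{&I(X;X_0,Y_0|V)+I(V_1;V_2)+\alpha_1+\alpha_2,\\ &I(V_1;Y_0,V_2)+I(V_2;Y_0,V_1)+I(X;Y_0|V)+I(V_1;V_2)+\beta_1+\beta_2,\\ &I(V;Y_0)+I(X;Y_0|V)+I(V_1;V_2)+\beta_1+\beta_2,\\ &I(V;Y_0)+\sum_{(i,j)}\big[I(X_i;Y_0,V_j,X_j|V_i)+I(V_i;V_j,X_j)\big]+\beta_1+\beta_2\Big\}.\end{aligned}\tag{4}$$

We prove this through a more compact statement whose hypotheses follow from (3) and (4). Let $O$ denote what a decoder observes: $O=(X_0,Y_0)$ at the sender and $O=Y_0$ at the receiver. Define
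$$h_i=H(\hat Y_i|V_i,X_i,Y_i),\qquad \Delta_S(O)=H(\hat Y_S|\hat Y_{S^c},V,X,O)-\sum_{i\in S}h_i.$$

*Theorem 2:* Suppose that a p.m.f. (1) satisfies, for every nonempty $S\subseteq\{1,2\}$,
$$\Delta_S(X_0,Y_0)<I(X_S;X_0,Y_0|V,X_{S^c}),\tag{5}$$
$$\Delta_S(Y_0)<I(X_S;Y_0|V,X_{S^c})+I(V_S;Y_0|V_{S^c}).\tag{6}$$
Then, in the network of Definition 1, every rate
$$R<I(X_0;Y_0,\hat Y,X|V)\tag{7}$$
is achievable.

*Remark 1:* After a block, a decoder is left with roughly $2^{n\Delta_S(O)}$ candidates for the compressed sequences of the relays in $S$. The sender has one further block in which to discard the wrong ones, and the receiver has two. This accounts for the one term on the right of (5) and the two terms on the right of (6).

*Remark 2:* The second and fourth terms of the minimum in (4) are not used in the proof.

*Remark 3:* The two compressed sequences are decoded jointly, an option also considered in [5, Appendix C]. We do not claim that Theorem 2 gives a strictly larger optimized rate than Theorem 1.

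## IV. PROOFS

The scheme uses block Markov superposition coding with a fresh codebook in every block. The relays compress by the rule of Lemma 2, and the sender and the receiver decode with a sliding window.

*Proof of Theorem 2:* We may assume $R>0$. Choose $\epsilon>0$ so that (5)-(7) all hold with a margin greater than $16\epsilon$. Fix $B$. Independent uniform messages $w^{(1)},\dots,w^{(B)}\in\{1,\dots,\lceil2^{nR}\rceil\}$ are sent in $B+2$ blocks of length $n$, and $w^{(B+1)}=w^{(B+2)}=1$.

*Random coding:* Independently for each block $b$, generate the following. All draws are independent apart from the conditioning shown.

1. For each $i$ and $r_i\in\hat{\mathcal Y}_i^n$, draw $\mathbf v_i^{(b)}(r_i)$ from $p(\mathbf v_i)$.
2. For each $i$ and $r_i,s_i\in\hat{\mathcal Y}_i^n$, draw $\mathbf x_i^{(b)}(r_i,s_i)$ from $p(\mathbf x_i|\mathbf v_i^{(b)}(r_i))$.
3. For each $r=(r_1,r_2)$ and each message $w$, draw $\mathbf x_0^{(b)}(r,w)$ from $p(\mathbf x_0|\mathbf v^{(b)}(r))$.
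4. For each $i$ and $t_i\in\hat{\mathcal Y}_i^n$, draw an exponential label $Z_i^{(b)}(t_i)$ of mean one.

Pairs are read componentwise; for example, $\mathbf v^{(b)}(r)=(\mathbf v_1^{(b)}(r_1),\mathbf v_2^{(b)}(r_2))$. The codewords and labels are part of the code and are known to all nodes.

*Encoding:* Write $t^{(b)}=(t_1^{(b)},t_2^{(b)})\in\hat{\mathcal Y}_1^n\times\hat{\mathcal Y}_2^n$ for the compressed sequences of block $b$, with $t^{(-1)}$ and $t^{(0)}$ fixed in advance. The codewords used in block $b$, written without arguments, are
$$\mathbf v_i^{(b)}=\mathbf v_i^{(b)}(t_i^{(b-2)}),\qquad \mathbf x_i^{(b)}=\mathbf x_i^{(b)}(t_i^{(b-2)},t_i^{(b-1)}),\qquad \mathbf x_0^{(b)}=\mathbf x_0^{(b)}(t^{(b-2)},w^{(b)}).$$
Relay $i$ transmits $\mathbf x_i^{(b)}$. The sender transmits $\mathbf x_0^{(b)}$, using its estimate of $t^{(b-2)}$. After receiving $\mathbf y_i^{(b)}$, relay $i$ selects
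$$t_i^{(b)}=\arg\min_{t_i}\frac{Z_i^{(b)}(t_i)}{p(t_i\,|\,\mathbf v_i^{(b)},\mathbf x_i^{(b)},\mathbf y_i^{(b)})}.\tag{8}$$
The denominator is the $n$-fold test channel $p(\hat y_i|v_i,x_i,y_i)$, and the minimum is over its support. Ties have probability zero.

*Decoding:* A decoder that knows $t^{(b-2)}$ and $t^{(b-1)}$ knows $\mathbf v^{(b)}$, $\mathbf x^{(b)}$ and $\mathbf v^{(b+1)}$. With its observations $\mathbf o$, it can apply the following tests to a candidate $t=(t_1,t_2)$ for $t^{(b)}$.

- **(T1)** $Z_i^{(b)}(t_i)\le2^{-n(h_i-3\epsilon)}$ for $i=1,2$, and $(t,\mathbf v^{(b)},\mathbf x^{(b)},\mathbf o^{(b)})$ is typical, with $t$ in the role of $\hat Y$.
- **(T2)** $(\mathbf x^{(b+1)}(t^{(b-1)},t),\ \mathbf v^{(b+1)},\ \mathbf o^{(b+1)})$ is typical.
- **(T3)** $(\mathbf v^{(b+2)}(t),\ \mathbf y_0^{(b+2)})$ is typical.

For $b=1,\dots,B$, each decoder proceeds as below, using its own earlier estimates. If a search does not have exactly one solution, it returns a fixed default value.

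*At the sender:* After block $b+1$, estimate $t^{(b)}$ by the candidate that passes (T1) and (T2) with $O=(X_0,Y_0)$. The estimate is ready in time for block $b+2$.

*At the receiver:* After block $b+2$, estimate $t^{(b)}$ by the candidate that passes (T1)-(T3) with $O=Y_0$. Then estimate $w^{(b)}$ by the message $w$ for which
$$(\mathbf x_0^{(b)}(t^{(b-2)},w),\ \mathbf v^{(b)},\ \mathbf x^{(b)},\ t^{(b)},\ \mathbf y_0^{(b)})\ \text{ is typical.}\tag{9}$$

*Probability of error:* Consider the genie-aided experiment in which every estimate is replaced by the true value whenever it is used for encoding or in a later search. The actual and aided experiments agree up to and including the first wrong decision. It therefore suffices to show that each of the $3B$ decisions in the aided experiment is wrong with vanishing probability. All probabilities below refer to that experiment.

The true values pass their tests with probability tending to one. Indeed, the indices used in block $b$ are independent of that block's codewords and labels. Given the codewords used and the channel outputs, Lemma 2 shows that (8) produces independent samples from the two test channels. Hence
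$$(\mathbf v^{(b)},\mathbf x^{(b)},\mathbf x_0^{(b)},\mathbf y_0^{(b)},\mathbf y_1^{(b)},\mathbf y_2^{(b)},t^{(b)})$$
is exactly i.i.d. with law (1), and is typical with probability tending to one. This covers every typicality requirement. When the tuple is typical, Lemma 1(a) bounds the denominator of (8) at $t_i^{(b)}$ by $2^{-n(h_i-2\epsilon)}$. The label of $t_i^{(b)}$ can then violate (T1) only if the minimum in (8) exceeds $2^{n\epsilon}$. By Lemma 2, that event has probability $\exp(-2^{n\epsilon})$.

It remains to count wrong candidates. Fix $b\le B$, a decoder and a nonempty $S\subseteq\{1,2\}$. Among the candidates that differ from $t^{(b)}$ in exactly the components in $S$, let $N_k$ be the number that pass the first $k$ tests. Let $N_{\rm msg}$ be the number of wrong messages that satisfy (9). Then
$$\mathbb E N_1\le2^{n(\Delta_S(O)+8\epsilon)},\tag{10}$$
$$\mathbb E N_2\le2^{-n(I(X_S;O|V,X_{S^c})-4\epsilon)}\,\mathbb E N_1,\tag{11}$$
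$$\mathbb E N_3\le2^{-n(I(V_S;Y_0|V_{S^c})-4\epsilon)}\,\mathbb E N_2,\tag{12}$$
$$\mathbb E N_{\rm msg}\le2^{n(R-I(X_0;Y_0,\hat Y,X|V)+4\epsilon)}.\tag{13}$$
Each bound is one application of Lemma 1, as shown in Appendix A. By the choice of $\epsilon$, (5) gives $\mathbb EN_2\to0$ at the sender, (6) gives $\mathbb EN_3\to0$ at the receiver, and (7) gives $\mathbb EN_{\rm msg}\to0$. A union bound over the three sets $S$ and the $3B$ decisions shows that the average error probability tends to zero.

For each $n$, fix codewords and labels that do at least as well as the average. This gives a deterministic code. Discarding the worse half of the message tuples makes the maximal error probability vanish, and other code lengths are reached by appending at most $B+1$ idle symbols. Thus $RB/(B+2)$ is achievable for every $B$, and so is $R$. ∎

*Proof of Theorem 1:* Under (1), the pairs $(V_1,X_1)$ and $(V_2,X_2)$ are independent. Hence the terms $I(V_1,X_1;V_2,X_2)$, $I(V_i;V_j,X_j)$ and $I(V_1;V_2)$ in (2)-(4) vanish, and
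$$I(X_i;O,V_j,X_j|V_i)=I(X_i;O|V,X_j),\qquad I(V_i;Y_0,V_j)=I(V_i;Y_0|V_j).$$
Since entropy is subadditive and is not increased by conditioning,
$$\Delta_S(O)\le\sum_{i\in S}\big[H(\hat Y_i|V_i,X_i,O)-h_i\big].$$
The right side equals $\sum_{i\in S}(c_i-\alpha_i)$ for $O=(X_0,Y_0)$, and $\sum_{i\in S}(c_i-\beta_i)$ for $O=Y_0$. Therefore the two terms of the minimum in (3) give (5) and (6) for $S=\{i\}$. The first and third terms of the minimum in (4) give (5) and (6) for $S=\{1,2\}$. Apply Theorem 2 and take the supremum. ∎

## V. CONCLUSION

We have proved the achievable rate of [5] for the finite-alphabet two-relay network with receiver-transmitter feedback, using a code whose only rate parameter is the message rate. Exact sampling at the relays replaces the covering and Markov lemmas. Indexing fresh codebooks by the compressed sequences replaces the partitions, and the constraints follow from one count shared by the sender and the receiver.

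## APPENDIX A

### PROOF OF (10)-(13)

We work in the aided experiment. Let $\mathcal F_b$ consist of all the messages together with the codewords, labels and channel outputs of blocks $1,\dots,b$. It determines the indices used in block $b+1$ and is independent of the codewords and labels of that block.

For (10), let $\mathcal K$ be the set of all $t_S$ for which $(t_S,t_{S^c}^{(b)},\mathbf v^{(b)},\mathbf x^{(b)},\mathbf o^{(b)})$ is typical. By Lemma 1(b),
$$|\mathcal K|\le2^{n(H(\hat Y_S|\hat Y_{S^c},V,X,O)+2\epsilon)}.$$
The labels $Z_i^{(b)}(\cdot)$ with $i\in S$ affect neither the channel signals of block $b$ nor $t_{S^c}^{(b)}$, so they are independent of $\mathcal K$. A label is at most $\theta$ with probability $1-e^{-\theta}\le\theta$, and the two relays have independent labels. Every candidate counted by $N_1$ corresponds to a distinct member of $\mathcal K$ whose labels meet the bounds in (T1). Hence
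$$\mathbb EN_1\le\mathbb E|\mathcal K|\prod_{i\in S}2^{-n(h_i-3\epsilon)}\le2^{n(\Delta_S(O)+8\epsilon)}.$$

For (11), condition on $\mathcal F_b$, which fixes the candidates counted by $N_1$. Let $t$ be one of them. The components of $\mathbf x^{(b+1)}(t^{(b-1)},t)$ outside $S$ are the transmitted codewords. Those in $S$ are untransmitted codewords superimposed on the true $\mathbf v_i^{(b+1)}$. Given $(\mathbf v^{(b+1)},\mathbf x_{S^c}^{(b+1)},\mathbf o^{(b+1)})$, the latter therefore have law
$$\prod_{i\in S}p(\mathbf x_i|\mathbf v_i^{(b+1)})=p(\mathbf x_S|\mathbf v^{(b+1)},\mathbf x_{S^c}^{(b+1)}).$$
Apply Lemma 1(c) with $A=X_S$, $C=(V,X_{S^c})$ and $D=O$. Summing over the $N_1$ candidates and taking expectations gives (11).

For (12), condition on $\mathcal F_{b+1}$, which fixes the candidates counted by $N_2$. For such a $t$, the components of $\mathbf v^{(b+2)}(t)$ outside $S$ are the true ones, while those in $S$ play no part in any transmission. Given $(\mathbf v_{S^c}^{(b+2)},\mathbf y_0^{(b+2)})$, the latter have law $p(\mathbf v_S)=p(\mathbf v_S|\mathbf v_{S^c}^{(b+2)})$. Lemma 1(c) with $A=V_S$, $C=V_{S^c}$ and $D=Y_0$ gives (12) in the same way.

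For (13), condition on $\mathcal F_{b-1}$ and let $w\ne w^{(b)}$. Given the other sequences in (9), the untransmitted codeword $\mathbf x_0^{(b)}(t^{(b-2)},w)$ has law $p(\mathbf x_0|\mathbf v^{(b)})$. Apply Lemma 1(c) with $A=X_0$, $C=V$ and $D=(Y_0,\hat Y,X)$, and sum over the at most $2^{nR}$ wrong messages. ∎
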